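# The Efficiency Bound for Orthogonal Learning in Dynamic Panels of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a partially linear dynamic panel with unit effects, geometric mixing, and black-box first-stage estimates that satisfy the product-rate condition. Semenova, Goldman, Chernozhukov and Taddy (2023) obtain oracle inference in this model when the unit effects are weakly sparse and $\log N=o(T)$. We determine how far these two conditions can be relaxed. For $T$ proportional to $\log N$, we compute the minimax asymptotic variance for the treatment effect, including its constant, as a function of the panel length, the mixing rate, the two first-stage rates, and the sparsity of the effects. Either enough periods or enough sparsity yields the oracle variance. With too little of both, root-$NT$ estimation is impossible, and we find the exponent of the minimax rate. In an intermediate range, only an explicit fraction of the periods is informative. A within estimator that leaves out neighboring periods attains the bounds.

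Keywords: Orthogonal Learning, Dynamic Panel Data, Weak Sparsity, Neighbors-Left-Out, Efficiency Bound, Structure-Agnostic Lower Bound.

## 1. Introduction

Orthogonal scores make treatment effect estimates insensitive to first-stage errors (Chernozhukov et al., 2018). In a dynamic panel, this property conflicts with the removal of unit effects. To remove the effects, one compares different periods of the same unit. But today's shock can move tomorrow's controls, and with them tomorrow's first-stage error. A comparison across periods therefore brings back a first-order bias, through the mechanism behind the bias of Nickell (1981).

Semenova, Goldman, Chernozhukov and Taddy (2023), henceforth SGCT, avoid such comparisons. They learn the effects by Lasso under weak sparsity, following Kock and Tang (2019), and they cross-fit over time with neighboring blocks left out. Their coupling argument uses $\log N=o(T)$. Their primitive conditions for the Lasso require the sparsity level of the effects to be $o(\sqrt T)$. This paper asks which restrictions on length and sparsity are needed by every procedure.

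Consider first a leading case. The effects are unrestricted, the mixing coefficients decay as $e^{-\kappa q}$, and both first-stage errors have size $N^{-a}$ with $1/4<a<1/2$. Put $G=(1-2a)\kappa^{-1}\log N$. We show that the effective sample size is
$$
N\cdot\min\{T,\ 2(T-G)_+\}.
$$
The oracle variance $1/(NT)$ is attainable from $T=2G$ on. Between $G$ and $2G$, the rate is still root-$NT$, but every estimator loses efficiency. For example, if $a=1/3$ and $T=(2\kappa)^{-1}\log N$, the minimax variance is $3/2$ times the oracle variance, and an optimal estimator discards the middle third of the panel. Below $G$, the minimax error is $N^{-a+o(1)}e^{-\kappa T/2}$.

The general result allows unequal first-stage rates and any polynomial sparsity level. There are four sparsity regimes, each with its own formula for the effective sample size. The lower bounds hold for all estimators, even with Gaussian shocks. To prove them, we combine unit effects with rare feedback events so as to cancel, one period at a time, the change in the likelihood caused by a change in the treatment effect.

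We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). For the partially linear model with independent observations, sharp rates are known (Jin, Mackey and Syrgkanis, 2025; Gu, 2026; Hu and Simchi-Levi, 2026). There the product-rate condition already gives the oracle variance, so the losses found here do not arise. The efficiency bounds of Chamberlain (1992) and Hahn and Kuersteiner (2002) for dynamic panels concern models without an unstructured first stage. Chernozhukov, Fernández-Val, Huang and Wang (2024) allow unrestricted effects in long linear panels. Argañaraz and Escanciano (2025) and Wu, Sun and Xiao (2026) construct orthogonal moments for fixed $T$. The high-dimensional panel model of the former has strictly exogenous covariates, and the latter learn an additional Riesz representer. Corollary 4.2 below shows that some such further input is necessary. Balkus, Laith and Hejazi (2026) give conditions under which cross-fitting need not leave out neighbors. Our obstruction lies in the second stage and remains when the first stage is trained on independent data.

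The closest work on the estimation side is Mikusheva, Sølvsten and Jing (2025). They study ratios of bilinear forms whose weight matrix has prescribed zeros and annihilates the fixed effects, and they optimize within that class. Our estimator has this form, and its use of distant periods goes back to the long differences of Griliches and Hausman (1986). What is new is that the zeros and the annihilation constraints are derived from mixing, first-stage accuracy and sparsity, and that the resulting variance is optimal among all estimators. The lower bound borrows two standard devices: random perturbations on a fine partition (Robins et al., 2009) and moment matching (Lepski, Nemirovski and Spokoiny, 1999).

**Structure of the paper.** Section 2 describes the model, and Section 3 defines the estimator. Section 4 states the main results. Section 5 gives an extension and discusses scope. The appendices contain the proofs.

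## 2. The Set Up

### Model

We observe $W_{it}=(Y_{it},D_{it},X_{it})$ for $i\le N$ and $t\le T$, where
$$
Y_{it}=\beta D_{it}+e(X_{it})+\alpha_i+U_{it},\qquad D_{it}=p(X_{it})+\xi_i+V_{it}.
$$
The treatment is scalar and $|\beta|\le1$. The controls take values in a Euclidean space and may respond to past shocks. The unit effects $(\xi_i,\alpha_i)$ are fixed. Let $\mathcal F_{it}$ be the $\sigma$-field generated by $(W_{is})_{s<t}$.

### Orthogonalized equations

The statistician is given fits $\hat p$ and $\hat l$ of the common functions $p$ and $l=\beta p+e$. We treat the fits as fixed, as one does after conditioning on a separate set of training units. Define the first-stage errors
$$
f=p-\hat p,\qquad h=l-\hat l-\beta f .
$$
From now on, $D_{it}$ and $Y_{it}$ denote the residuals $D_{it}-\hat p(X_{it})$ and $Y_{it}-\hat l(X_{it})$. This invertible change of variables turns the model into
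$$
D_{it}=f(X_{it})+\xi_i+V_{it},\qquad Y_{it}=\beta D_{it}+h(X_{it})+\alpha_i+U_{it}. \tag{2.1}
$$

### The class of distributions

For random elements $\zeta$ and $\psi$, let $\gamma(\zeta,\psi)=\sup_E|P_{\zeta,\psi}(E)-(P_\zeta\times P_\psi)(E)|$.

**Assumption 2.1 (Sampling).** Units are independent. For constants $\kappa>0$ and $C_\kappa\ge1$, and all $q\ge1$,
$$
\gamma(q):=\sup_{i,t}\gamma\big((W_{is})_{s\le t},(W_{is})_{s\ge t+q}\big)\le C_\kappa e^{-\kappa q}.
$$

**Assumption 2.2 (Shocks).** Given $(X_{it},\mathcal F_{it})$, the shock $V_{it}$ has mean zero and variance one, and is $C_0$-sub-Gaussian for a constant $C_0\ge1$. The same holds for $U_{it}$ given $(D_{it},X_{it},\mathcal F_{it})$.

**Assumption 2.3 (First stage).** We have $|f|,|h|\le1$ and
$$
\frac1{NT}\sum_{i,t}\mathrm Ef(X_{it})^2\le N^{-2a},\qquad \frac1{NT}\sum_{i,t}\mathrm Eh(X_{it})^2\le N^{-2b},
$$
where $0<b\le a<1/2<a+b$.

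**Assumption 2.4 (Weak sparsity).** We have $|\xi_i|,|\alpha_i|\le1$ and $\sum_i(|\xi_i|\vee|\alpha_i|)^\nu\le N^{1-\sigma}$, where $\nu\in[0,1]$, $\sigma\in[0,1)$ and $0^0=0$.

As in SGCT, neither stationarity nor identical distribution of units is imposed. The inequality $a+b>1/2$ is their product-rate condition, applied here to the common functions only. It implies $a>1/4$. The ordering $b\le a$ reflects the term $\beta f$ in $h$. When $\sigma=0$, there is no sparsity restriction.

Let $\mathcal P_N$ be the set of models (2.1) that satisfy Assumptions 2.1–2.4. Unless stated otherwise, limits are taken as
$$
N\to\infty,\qquad \kappa T/\log N\to\tau\in(0,\infty).
$$

## 3. Leaving Out the Neighbors in the Second Stage

### 3.1. Gaps and sparsity regimes

Fix a target precision $N^{-r}$ with $r\in(a,1/2]$. The main case is $r=1/2$. Define
$$
g_1=2(r-a),\qquad g_2=\min\{2(r-b),\,r\},\qquad \bar n=\min\{(\tau-g_2)_+,\,g_1\},
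$$
so that $0<g_1\le g_2\le r$. In units of $\kappa^{-1}\log N$, the number $g_1$ is the lag at which the covariance between $U$ and a later $f(X)$ falls below $N^{-r}$. The number $g_2$ is the corresponding lag for $V$ and a later $h(X)$. The same numbers separate the sparsity regimes. Define the *efficiency* $\omega(r)$ by the following table.

| Regime | Sparsity | $\tau\,\omega(r)$ |
|---|---|---|
| I | $\sigma>r$ | $\tau$ |
| II | $g_2<\sigma\le r$ | $\tau\,1\{\tau>g_1\}$ |
| III | $g_1<\sigma\le g_2$ | $(\tau-g_1)_++\bar n$ |
| IV | $\sigma\le g_1$ | $(\tau-2g_1)_++2\bar n$ |

### 3.2. The estimator

For $j=1,2$, put
$$
T_0=\lceil T^{3/4}\rceil,\qquad G_j=\lceil g_j\kappa^{-1}\log N\rceil+T_0,\qquad K_j=G_j+2T_0 .
$$
Let $n=\min\{(T-K_2)_+,K_1\}$ and $t^*=T+1-t$. In $\mathbb R^T$, let $\mathbf e_t$ be the coordinate vectors and $\mathbf 1$ the vector of ones. Let $\iota_-$ and $\iota_+$ be the averages of $\mathbf e_t$ over the first and the last $T_0$ periods. Define
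$$
\begin{aligned}
A_{\rm I}&=I,\qquad\qquad A_{\rm II}=I-T\iota_+\iota_-',\\
A_{\rm III}&=\sum_{t\le T-K_1}(\mathbf e_t-\iota_+)\mathbf e_t'+\sum_{t\le n}(\mathbf e_{t^*}-\iota_-)\mathbf e_{t^*}',\\
A_{\rm IV}&=\sum_{K_1<t\le T-K_1}(\mathbf e_t-\iota_+)(\mathbf e_t-\iota_-)'\\
&\quad+\sum_{t\le n}\Big[(\mathbf e_t-\iota_+)(\mathbf e_t-\iota_+)'+(\mathbf e_{t^*}-\iota_-)(\mathbf e_{t^*}-\iota_-)'-(\iota_+-\iota_-)(\iota_+-\iota_-)'\Big].
\end{aligned}
$$

**Definition 3.1 (Neighbors-Left-Out Within Estimator).** Let $D_i,Y_i\in\mathbb R^T$ collect the residuals of unit $i$, and let $A$ be the matrix for the relevant regime. Set
$$
\hat\beta_r=\frac{\sum_iD_i'AY_i}{\sum_iD_i'AD_i}.
$$

The estimator pairs a treatment residual only with the outcome residual of the same period or of a distant period. In regime IV, all row and column sums of $A$ vanish. The unit effects then drop out exactly, so the upper bounds below hold for arbitrary effects, bounded or not.

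## 4. Theoretical Results

### 4.1. The efficiency bound

We measure attainable accuracy by the best guaranteed coverage
$$
\mathcal V_N(\epsilon)=\sup_{\tilde\beta}\inf_{P\in\mathcal P_N}P(|\tilde\beta-\beta|\le\epsilon).
$$
The supremum runs over all measurable functions of the data, including procedures that refit the first stage. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1 (Efficiency Bound).** *Take $r=1/2$ and $\omega=\omega(1/2)$. Suppose that $\sigma\notin\{g_1,g_2,1/2\}$ and $\tau\ne g_1$. Then, for every $z>0$,*
$$
\lim_{N\to\infty}\mathcal V_N\big(z/\sqrt{NT}\big)=2\Phi(z\sqrt\omega)-1 .
$$
*If $\omega>0$, then $\sqrt{NT}(\hat\beta_{1/2}-\beta)\Rightarrow N(0,1/\omega)$ uniformly over $\mathcal P_N$.*

The residual regression of an oracle who knows the nuisance functions and the unit effects has asymptotic variance one. Thus $\omega$ is exactly the fraction of the oracle's sample size that can be recovered. It does not depend on $\nu$, so exact sparsity is worth no more than weak sparsity.

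**Corollary 4.1 (Oracle Variance).** *Under the conditions of Theorem 4.1, the oracle variance is attainable if and only if one of the following holds:*

1. *$\sigma>1/2$;*
2. *$\sigma>g_2$ and $\tau>g_1$;*
3. *$\tau\ge g_1+g_2$.*

Since $g_1+g_2\le2-2(a+b)<1$, a panel of length $\kappa^{-1}\log N$ is always enough, with no sparsity. This is the length at which the coupling error $N\gamma(T)$ reaches order one. The constant $\kappa^{-1}$ cannot be lowered uniformly over first stages, because $g_1+g_2\to1$ as $a=b\downarrow1/4$.

### 4.2. Rates below the threshold

Define
$$
r^*=\max\Big\{\sigma,\ \ \tau,\ \ a+\frac\tau4,\ \ b+\frac\tau2,\ \ a+\frac{\sigma\wedge\tau}2\Big\}.
$$

**Theorem 4.2 (Minimax Rate).** *Let $r\in(a,1/2]$.*

1. *If $r<r^*$, then $\hat\beta_r-\beta=o_P(N^{-r})$ uniformly over $\mathcal P_N$.*
2. *If $r>r^*$, then $\mathcal V_N(N^{-r})\to0$.*

Hence the minimax rate is $N^{-r^*+o(1)}$ whenever $r^*<1/2$. The lower bound also applies to shorter panels.

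**Corollary 4.2 (Short Panels).** *Suppose $T=o(\log N)$; for instance, $T$ may be fixed. Then $\mathcal V_N(N^{-r})\to0$ for every $r\in(a\vee\sigma,1/2]$.*

In a short dynamic panel without sparsity, no estimator improves on the first-stage rate $N^{-a}$ by any power of $N$. The product rate of orthogonal learning is then unavailable to every method.

## 5. Extensions

### Mean stationarity

The loss of efficiency in regimes III and IV, relative to regime II, comes from first-stage errors whose means change over time. Ruling this out restores moment conditions in levels, much as in Arellano and Bover (1995) and Blundell and Bond (1998).

**Corollary 5.1 (Mean-Stationary Errors).** *Restrict $\mathcal P_N$ to models in which $\mathrm Ef(X_{it})$ and $\mathrm Eh(X_{it})$ do not depend on $t$. Let $r=1/2$, $0<\sigma<1/2$ and $\tau\ne g_1$. Then the conclusions of Theorem 4.1 hold with $\omega=1\{\tau>g_1\}$ and $A=A_{\rm II}$.*

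### Scope

The lower bounds carry over to any class that contains $\mathcal P_N$ as a submodel, such as one with heteroskedastic shocks or many treatments. The matching upper bounds are proved for one treatment and homoskedastic shocks, and the estimator uses $(a,b,\sigma,\kappa)$. We do not study adaptation to these constants or the boundary cases excluded in Theorem 4.1. Additional knowledge, such as a correct model for the feedback, can permit more accurate estimation.

## Appendix A. Tools: Coupling, Approximate Scores, and Local Minimaxity

**Notation.** We write $\tilde O(x_N)$ for a quantity bounded in absolute value by $x_N(\log N)^C$ for large $N$, where $C$ depends only on fixed constants. In particular, $T=\tilde O(1)$. For $\mathcal U\subset[T]=\{1,\dots,T\}$, let $I_{\mathcal U}=\sum_{t\in\mathcal U}\mathbf e_t\mathbf e_t'$. The Frobenius norm is $\|\cdot\|_F$.

**Lemma A.1 (Covariance Bound).** *Let $\zeta$ be centered and $C_0$-sub-Gaussian. Let $|\psi|\le1$ and $\gamma(\zeta,\psi)\le\gamma$. Then*
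$$
|\mathrm E\zeta\psi|\le2\log N\cdot\min\{\gamma,(\gamma\,\mathrm E\psi^2)^{1/2}\}+o(N^{-1}).
$$

*Proof.* By Berbee (1979), there is a copy $\psi^*$ of $\psi$, independent of $\zeta$, with $P(\psi\ne\psi^*)\le\gamma$. Therefore
$$
|\mathrm E\zeta\psi|=|\mathrm E\zeta(\psi-\psi^*)|\le\log N\cdot\mathrm E|\psi-\psi^*|+2\mathrm E|\zeta|1\{|\zeta|>\log N\}.
$$
The last term is $o(N^{-1})$. Also $\mathrm E|\psi-\psi^*|\le\mathrm E(|\psi|+|\psi^*|)1\{\psi\ne\psi^*\}$. This is at most $2\gamma$, and by Cauchy–Schwarz at most $2(\gamma\,\mathrm E\psi^2)^{1/2}$. ∎

The next lemma gives an approximate Stein identity for a variable that is usually zero.

**Lemma A.2 (Approximate Score).** *Let $Z$ be uniform on $[-1,1]$ and $\partial=d/dz$, or let $Z$ be uniform on $[-1,1]^2$ and $\partial=\partial^2/\partial z_1\partial z_2$. Let $B\sim\mathrm{Bernoulli}(\pi)$ be independent of $Z$, with $\pi\in(0,1]$. For each integer $k\ge2$, there are a constant $C_k$, independent of $\pi$, and a function $\chi$ with $|\chi|\le C_k$ and $\mathrm E\chi(Z)=0$, such that every smooth $F$ satisfies*
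$$
\big|\mathrm E[\pi^{-1}B\chi(Z)F(BZ)]-\mathrm E[(\partial F)(BZ)]\big|\le C_k\|F\|_{(k+1)} .
$$
*Here $\|F\|_{(k+1)}$ is the largest supremum norm of a partial derivative of order $k+1$ on the support of $Z$.*

*Proof.* Give the polynomials of degree at most $k$ the inner product $\mathrm EF_1(Z)F_2(Z)$. Let $\chi_0$ and $\chi_1$ represent the functionals $F\mapsto\partial F(0)$ and $F\mapsto\mathrm E\,\partial F(Z)$ on this space. Set $\chi=(1-\pi)\chi_0+\pi\chi_1$. The left side then vanishes for these polynomials, and $F=1$ gives $\mathrm E\chi(Z)=0$. For general $F$, subtract its Taylor polynomial of degree $k$ at zero. The remainder and its image under $\partial$ are both $O(\|F\|_{(k+1)})$. ∎

We also use the following case of the local asymptotic minimax theorem.

**Lemma A.3 (van der Vaart and Wellner, 1996, Theorem 3.11.5).** *Suppose that for each $c\in\mathbb R$, under $P_{N,0}$,*
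$$
\log(dP_{N,c}/dP_{N,0})=cS_N-c^2w/2+o_P(1),\qquad S_N\Rightarrow N(0,w),\quad w>0 .
$$
*Then all statistics $\tilde c_N$ satisfy*
$$
\inf_{\mathcal I\ \mathrm{finite}}\ \limsup_N\ \min_{c\in\mathcal I}P_{N,c}(|\tilde c_N-c|\le z)\le2\Phi(z\sqrt w)-1 .
$$

## Appendix B. Proofs for Section 4: Upper Bounds

Call a pair $(s,t)$ *distant* if $t-s\ge G_2$ or $s-t\ge G_1$.

**Lemma B.1 (Properties of the Weights).** *Suppose $\omega(r)>0$. For large $N$, we have $A=I_{\mathcal U}+A^\circ$, where $|\mathcal U|/T\to\omega(r)$, the matrix $A^\circ$ is supported on distant pairs, and $\|A^\circ\|_F^2=O(T^{1/2})$. Moreover, $\mathbf 1'A\mathbf 1=0$ in regimes II–IV, $\mathbf 1'A=0$ in regimes III–IV, and $A\mathbf 1=0$ in regime IV.*

*Proof.* Regime I is trivial. The last sentence follows from $\mathbf 1'\iota_\pm=1$.

In regimes II–IV, $\omega(r)>0$ implies $\tau>g_1$, so eventually $T>K_1$. Expand the products that define $A$. In $A_{\rm IV}$, the terms $\iota_+\iota_+'$ and $\iota_-\iota_-'$ cancel. The diagonal terms $\mathbf e_t\mathbf e_t'$ and $\mathbf e_{t^*}\mathbf e_{t^*}'$ have distinct indices, because $n\le K_1$ and $2n\le T$. Their number is $T$ in regime II, $(T-K_1)_++n$ in regime III, and $(T-2K_1)_++2n$ in regime IV. Since $K_j/T\to g_j/\tau$, this gives $|\mathcal U|/T\to\omega(r)$.

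The remaining terms are multiples of the following matrices:

- $\iota_+\iota_-'$;
- $\iota_+\mathbf e_t'$ with $t\le T-K_1$, and $\mathbf e_t\iota_-'$ with $t>K_1$;
- $\mathbf e_t\iota_+'$ with $t\le T-K_2$, and $\iota_-\mathbf e_t'$ with $t>K_2$;
- $\iota_-\iota_+'$, which occurs only if $T>K_2$.

All are supported on distant pairs, since $K_j=G_j+2T_0$. The terms of any one of these six forms add up to a matrix with squared Frobenius norm $O(T/T_0+T^2/T_0^2)=O(T^{1/2})$. ∎

**Lemma B.2 (Linearization).** *Suppose $\omega(r)>0$. Along every sequence $P_N\in\mathcal P_N$,*
$$
\frac1N\sum_iD_i'A(Y_i-\beta D_i)=\frac1N\sum_i\sum_{t\in\mathcal U}V_{it}U_{it}+o_P(\sqrt{T/N})+o_P(N^{-r}),
$$
*and $N^{-1}\sum_iD_i'AD_i=|\mathcal U|+o_P(1)$.*

*Proof.* Drop the index $i$, and write $f,h\in\mathbb R^T$ for the paths of the first-stage errors. Let $\bar{\mathrm E}$ denote expectation averaged over units. Then $\bar{\mathrm E}f_t^2\le TN^{-2a}$ and $\bar{\mathrm E}h_t^2\le TN^{-2b}$. The averages of $|\xi|$, $|\alpha|$, $\xi^2$ and $\alpha^2$ are at most $N^{-\sigma}$. By (2.1),
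$$
D'A(Y-\beta D)=V'I_{\mathcal U}U+V'A^\circ U+R_1+R_2+R_3,
$$
where
$$
\begin{aligned}
R_1&=\xi\alpha\,\mathbf 1'A\mathbf 1+\xi\,\mathbf 1'Ah+\alpha f'A\mathbf 1+f'Ah,\\
R_2&=\xi\,\mathbf 1'AU+\alpha V'A\mathbf 1,\\
R_3&=V'Ah+f'AU .
\end{aligned}
$$

**Step 1 (The term $V'A^\circ U$).** Split the sum into the parts $s<t$ and $s>t$. By Assumption 2.2, each part is a sum of martingale differences with total variance at most $\|A^\circ\|_F^2=o(T)$. The average over units is therefore $o_P(\sqrt{T/N})$.

**Step 2 (The term $R_1$).** We bound $\bar{\mathrm E}|\cdot|$ for its four summands.

- The first is nonzero only if $\sigma>r$, and contributes $\tilde O(N^{-\sigma})$.
- The second is nonzero only if $\sigma>g_2$, and contributes $\tilde O(N^{-\sigma}\wedge N^{-\sigma/2-b})$.
- The third is nonzero only if $\sigma>g_1$, and contributes $\tilde O(N^{-\sigma/2-a})$.
- The fourth contributes $\tilde O(N^{-a-b})$.

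By the definitions of $g_1$ and $g_2$,
$$
a+g_1/2=r,\qquad \max\{g_2,\ b+g_2/2\}=r. \tag{B.1}
$$
Together with $a+b>1/2$, this shows that each contribution is $o(N^{-r})$.

**Step 3 (The term $R_2$).** It has mean zero and vanishes in regime IV. In the other regimes, $\sigma>0$ and $\bar{\mathrm E}R_2^2=\tilde O(N^{-\sigma})$. Its average is $o_P(N^{-1/2})$.

**Step 4 (The term $R_3$).** Since $|h|\le1$, we have $\mathrm EV_s^2h_t^2\le(\mathrm EV_s^4)^{1/2}(\mathrm Eh_t^2)^{1/2}$, and similarly for $f_sU_t$. Hence $\bar{\mathrm E}R_3^2=\tilde O(N^{-b})$, and the centered average is $o_P(N^{-1/2})$.

For the mean, Assumption 2.2 gives $\mathrm EV_sh_t=0$ for $s\ge t$ and $\mathrm Ef_sU_t=0$ for $s\le t$. Every other pair with $A_{st}\ne0$ is distant. Lemma A.1 and (B.1) yield
$$
\begin{aligned}
|\bar{\mathrm E}R_3|&=\tilde O\Big(\min\{\gamma(G_2),N^{-b}\gamma(G_2)^{1/2}\}+N^{-a}\gamma(G_1)^{1/2}+N^{-1}\Big)\\
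&=\tilde O\big(N^{-r}e^{-\kappa T_0/2}+N^{-1}\big).
\end{aligned}
$$
This is $o(N^{-r})$, since $e^{\kappa T_0/2}$ grows faster than every power of $\log N$.

**Step 5 (The denominator).** The variable $V'AV$ has mean $\operatorname{tr}A=|\mathcal U|$ and variance $\tilde O(1)$. Every other term of $D'AD$ contains $f$ or $\xi$. The terms with $f$ have $\bar{\mathrm E}|\cdot|=\tilde O(N^{-a})$. The terms with $\xi$ vanish in regime IV, and otherwise have $\bar{\mathrm E}|\cdot|=\tilde O(N^{-\sigma})$ with $\sigma>0$. ∎

*Proof of the upper bounds in Theorems 4.1 and 4.2.* The variables $\sum_{t\in\mathcal U}V_{it}U_{it}$ are independent over $i$. They have mean zero, variance $|\mathcal U|$, and fourth moment $\tilde O(1)$. For $r=1/2$ and $\omega>0$, Lyapunov's theorem and Lemmas B.1–B.2 give the normal limit along every sequence in $\mathcal P_N$, hence uniformly. Thus $\liminf\mathcal V_N(z/\sqrt{NT})\ge2\Phi(z\sqrt\omega)-1$. This inequality is trivial if $\omega=0$.

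For general $r$, the table in Section 3.1 shows that $\omega(r)>0$ exactly when
$$
\sigma>r,\qquad\text{or}\qquad\sigma\wedge\tau>g_1,\qquad\text{or}\qquad\tau>\min\{2g_1,g_2\}. \tag{B.2}
$$
After substituting for $g_1$ and $g_2$, this reads $r<r^*$. Lemma B.2 then proves Theorem 4.2(1). ∎

## Appendix C. Proofs for Sections 4 and 5: Lower Bounds

### C.1. A least favorable family

Fix $r\in(a,1/2]$ and $0<\eta<g_1/6$. Let $H_j=\lfloor(g_j-6\eta)\kappa^{-1}\log N\rfloor$ for $j=1,2$. For $g\in\{g_1,g_2,r\}$, define
$$
\pi=N^{-g+6\eta},\qquad\delta=N^{g-r-4\eta},\qquad\delta_0=N^{-\eta}.
$$
Then $\pi\le1$ and
$$
\delta\le N^{-\eta},\qquad \delta\delta_0\ge N^{-1},\qquad\pi\delta\delta_0=N^{-r+\eta},\qquad\pi\delta^2=N^{g-2r-2\eta}. \tag{C.1}
$$

The following table lists five kinds of rank-one matrices, which we call *directions*. Each comes with a value of $g$ and a random shift in $\mathbb R^T\times\mathbb R^T$. In the shifts, $B\sim\mathrm{Bernoulli}(\pi)$, and $Z$ is independent of $B$ and uniform on $[-1,1]$ or $[-1,1]^2$.

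| Direction $\mathbf u\mathbf v'$ | $g$ | Admissible if | Shift |
|---|---|---|---|
| $\mathbf e_s\mathbf e_t'$, $s<t$ | $g_2$ | $t-s\le H_2$ | $B\,(0,\ \delta Z\mathbf e_t)$ |
| $\mathbf e_s\mathbf e_t'$, $s>t$ | $g_1$ | $s-t\le H_1$ | $B\,(\delta Z\mathbf e_s,\ 0)$ |
| $\mathbf 1\mathbf e_t'$ | $g_2$ | $\sigma<g_2-6\eta$ | $B\,(\delta_0Z^{(1)}\mathbf 1,\ \delta Z^{(2)}\mathbf e_t)$ |
| $\mathbf e_s\mathbf 1'$ | $g_1$ | $\sigma<g_1-6\eta$ | $B\,(\delta Z^{(1)}\mathbf e_s,\ \delta_0Z^{(2)}\mathbf 1)$ |
| $\mathbf 1\mathbf 1'$ | $r$ | $\sigma<r-6\eta$ | $B\,(\delta_0Z^{(1)}\mathbf 1,\ \delta Z^{(2)}\mathbf 1)$ |

We call the first two kinds *feedback directions* and the other three *effect directions*.

**Lemma C.1 (Removing Periods from the Score).** *Let $T=O(\log N)$ and $\mathcal U\subset[T]$. Suppose that*
$$
I_{\mathcal U}=I+\sum_{j=1}^J\varepsilon_j\mathbf u_j\mathbf v_j', \tag{C.2}
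$$
*where $J\le T^2$, $\varepsilon_j=\pm1$, and every direction is admissible. Repetitions are allowed. Then there are laws $Q_\theta$ on $\mathbb R^{2T}$, with positive densities $q_\theta$, for which the following hold uniformly over $|\theta|\le N^{-r}$.*

1. *There is a prior on $\{P\in\mathcal P_N:\beta=\theta\}$ under which the law of the data is within $o(1)$ in total variation of $Q_\theta^N\times Q_X$. Here $Q_\theta^N$ is a law for $(D_i,Y_i)_{i\le N}$, and the law $Q_X$ of the controls does not depend on $\theta$.*
2. *The box $\mathcal B=[-\log N,\log N]^{2T}$ satisfies $Q_\theta(\mathcal B^c)=o(N^{-2})$. Uniformly on $\mathcal B$,*
$$
q_\theta/q_0=1+\theta\Lambda+\tilde O(N^{-2r}). \tag{C.3}
$$
*The function $\Lambda$ is $\tilde O(1)$ on $\mathcal B$. Under $Q_0$, it has mean zero, variance at most $|\mathcal U|$, and fourth moment $\tilde O(1)$.*

*Proof.* **Step 1 (One unit).** For each $j$, let $\pi_j$, $\delta_j$, $(B_j,Z_j)$ and the shift $\Delta_j$ be as in the table. Under a reference law $P^\circ$, the pairs $(B_j,Z_j)$ and the vectors $V,U\sim N(0,I)$ are all independent. Write
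$$
\Delta=\sum_j\Delta_j=(\mu,\lambda),\qquad\mu=\xi\mathbf 1+f,\qquad\lambda=\alpha^0\mathbf 1+h^0 .
$$
Here $\xi$ and $\alpha^0$ collect the shifts along $\mathbf 1$, while $f,h^0\in\mathbb R^T$ collect the shifts along coordinate vectors. Set
$$
D=\mu+V,\qquad Y=\lambda+\theta V+U .
$$
This has the form (2.1), with $\beta=\theta$, $\alpha=\alpha^0-\theta\xi$ and $h=h^0-\theta f$. For large $N$, the variables $\xi,\alpha,f_t,h_t$ are bounded by $2T^2N^{-\eta}\le1$.

Fix an integer $k\ge2/\eta$, and let $\chi_j$ be given by Lemma A.2. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Define
$$
\Psi_j=\frac{B_j\chi_j(Z_j)}{\pi_j\delta_j\delta_0}\times
\begin{cases}
\operatorname{clip}(\delta_0V_s)&\text{for }\mathbf e_s\mathbf e_t',\ s<t,\\
\operatorname{clip}(\delta_0U_t)&\text{for }\mathbf e_s\mathbf e_t',\ s>t,\\
1&\text{for an effect direction.}
\end{cases}
$$
Then $\mathrm E^\circ\Psi_j=0$. By (C.1), for large $N$,
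$$
|\theta J\Psi_j|\le C_kT^2N^{-\eta}B_j\le B_j/2. \tag{C.4}
$$

Draw an index $j_0$ uniformly from $\{1,\dots,J\}$. Then draw all the variables from the law with density $1+\theta J\varepsilon_{j_0}\Psi_{j_0}$ relative to $P^\circ$. If $J=0$, use $P^\circ$. Let $Q_\theta$ be the resulting law of $(D,Y)$. After averaging over $j_0$, the density relative to $P^\circ$ is $1+\theta\sum_j\varepsilon_j\Psi_j\in[1/2,2]$. Gaussian tail bounds give $Q_\theta(\mathcal B^c)=o(N^{-2})$.

**Step 2 (The prior and the controls).** The *type* of a unit consists of $j_0$ and the pairs $(B_j,Z_j)$ of all effect directions. It determines $(\xi,\alpha)$. The prior draws $N$ independent types, and each unit follows the conditional law given its type.

Independently, the prior draws a function $\mathsf k:[0,1)\to[0,1)^2$. This function is constant on each of $N^3$ equal cells, with independent uniform values. With independent uniform labels $L_{it}\in[0,1)$, set
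$$
X_{it}=\Big(L_{it},\ \ \tfrac14(f_{it},h_{it})+\mathsf k(L_{it})\bmod1\Big).
$$
For fixed $\mathsf k$, the pair $(f_{it},h_{it})$ is a function of $X_{it}$, common to all units and periods. To recover it, subtract $\mathsf k(L_{it})$, take the representative in $[-1/2,1/2)^2$, multiply by four, and clip. This defines functions $f$ and $h$ bounded by one. By Borel isomorphism, the dimension of $X_{it}$ is immaterial.

With probability at least $1-T^2/N$, all labels fall in distinct cells. Given such labels, the vectors $\mathsf k(L_{it})$ are independent and uniform, and are independent of all variables of Step 1. Under the prior, the law of the data is therefore within $T^2/N$ of $Q_\theta^N\times Q_X$, where $Q_X$ is uniform.

**Step 3 (Membership in $\mathcal P_N$).** Fix $\mathsf k$ and the types. The units are then independent. Assign the pair $(B_j,Z_j)$ of a feedback direction $\mathbf e_s\mathbf e_t'$ to date $s\vee t$. Let $\Xi_t$ consist of the pairs assigned to date $t$, together with $L_t$, $V_t$ and $U_t$. Then $W_t$ is a function of $\Xi_t$.

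A unit can be generated in time order. At date $t$, draw the assigned pairs and $L_t$, which determine $X_t$, and then draw fresh standard normal variables $V_t$ and $U_t$. The only draw that can depend on the past is $Z_{j_0}$, when $j_0$ is a feedback direction. Its conditional density relative to the uniform law is $1+\theta J\varepsilon_{j_0}\Psi_{j_0}$, which integrates to one because $\mathrm E\chi_{j_0}(Z)=0$. This verifies Assumption 2.2.

If $j_0$ is an effect direction, the $\Xi_t$ are independent. If it is $\mathbf e_s\mathbf e_t'$, the only dependence is between $\Xi_s$ and $\Xi_t$, so the unit's mixing coefficient vanishes at lags $q>|t-s|$. The variable $\Psi_{j_0}$ is a product of a centered function of $\Xi_s$ and a centered function of $\Xi_t$. Both marginal laws are therefore the reference ones. By (C.4) and admissibility, the coefficient at a lag $q\le|t-s|$ is at most
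$$
\gamma(\Xi_s,\Xi_t)=\tfrac12\mathrm E^\circ|\theta J\Psi_{j_0}|\le\pi_{j_0}\le e^{-\kappa|t-s|}\le e^{-\kappa q}.
$$
This verifies Assumption 2.1.

Now average over the types. The shifts in $f$ have $g=g_1$, and those in $h^0$ have $g=g_2$. By (C.1),
$$
\mathrm Ef_t^2=\tilde O(N^{-2a-2\eta}),\qquad\mathrm Eh_t^2=\tilde O(N^{-2b-2\eta}).
$$
The probability that $(\xi,\alpha)\ne0$ is at most $2\sum_j\pi_j$, where the sum runs over effect directions. By admissibility, this is $o(N^{-\sigma})$. Markov's inequality shows that Assumptions 2.3 and 2.4 hold with prior probability $1-o(1)$. Conditioning the prior on this event proves part 1.

**Step 4 (Expansion of the density).** Let $\varphi_\theta$ be the density of $(V,\theta V+U)$ under $P^\circ$. For $x\in\mathcal B$, write $x-\Delta=(\bar V,\bar U)$. Then
$$
q_\theta(x)=\mathrm E^\circ\Big[\varphi_\theta(x-\Delta)\Big(1+\theta\sum_j\varepsilon_j\Psi_j\Big)\Big]. \tag{C.5}
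$$
The expectation is over the pairs $(B_j,Z_j)$, and $\Psi_j$ is evaluated at $V=\bar V$ and $U=\bar U-\theta\bar V$. We have
$$
\varphi_\theta(x-\Delta)=\varphi_0(x-\Delta)\exp\big(\theta\bar V'\bar U-\theta^2\|\bar V\|^2/2\big). \tag{C.6}
$$
The following facts hold uniformly over $x\in\mathcal B$ and $\|\Delta\|_\infty\le T^2N^{-\eta}$.

- We have $\varphi_\theta(x-\Delta)=(1+o(1))\varphi_0(x)$. In particular, $q_0(x)=(1+o(1))\varphi_0(x)$.
- Each derivative of fixed order of $\varphi_\theta$ at $x-\Delta$ is $\tilde O(1)\varphi_0(x)$.
- Each such derivative differs from the corresponding derivative of $\varphi_0$ by $\tilde O(N^{-r})\varphi_0(x)$.

We claim that, for every $j$,
$$
\mathrm E^\circ[\Psi_j\varphi_\theta(x-\Delta)]=\mathrm E^\circ[(\mathbf u_j'\bar V)(\mathbf v_j'\bar U)\varphi_0(x-\Delta)]+\tilde O(N^{-r})\varphi_0(x). \tag{C.7}
$$
Condition on all pairs except $(B_j,Z_j)$. Apply Lemma A.2 to $F=\varphi_\theta(x-\Delta)$, viewed as a function of $z=B_jZ_j$. Each differentiation in $z$ produces a factor $\delta_j$ or $\delta_0$. By (C.1) and the choice of $k$, the error in that lemma, divided by $\delta_j\delta_0$, is $\tilde O(N^{-1})\varphi_0(x)$. There are three cases.

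- For an effect direction, $\partial F/(\delta_j\delta_0)$ is the mixed derivative of $\varphi_\theta$ along $(\mathbf u_j,0)$ and $(0,\mathbf v_j)$. For $\varphi_0$, this derivative equals $(\mathbf u_j'\bar V)(\mathbf v_j'\bar U)\varphi_0$.
- For $\mathbf e_s\mathbf e_t'$ with $s<t$, clipping is inactive on $\mathcal B$. The last factor of $\Psi_j$ is $\delta_0\bar V_s$, which does not depend on $z$. Also $\partial F/\delta_j=-\partial\varphi_\theta/\partial\bar U_t$. For $\varphi_0$, this equals $\bar U_t\varphi_0$.
- For $\mathbf e_s\mathbf e_t'$ with $s>t$, the last factor of $\Psi_j$ is $\delta_0(\bar U_t-\theta\bar V_t)$. It does not depend on $z$, which shifts only $\bar V_s$. Also $\partial F/\delta_j=-\partial\varphi_\theta/\partial\bar V_s$. For $\varphi_0$, this equals $\bar V_s\varphi_0$.

In each case, replacing $\theta$ by zero costs $\tilde O(N^{-r})\varphi_0(x)$. This proves (C.7).

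Substitute (C.6) and (C.7) into (C.5), and use (C.2). This gives
$$
q_\theta(x)=q_0(x)+\theta\,\mathrm E^\circ\big[\bar V'I_{\mathcal U}\bar U\,\varphi_0(x-\Delta)\big]+\tilde O(N^{-2r})\varphi_0(x).
$$
Dividing by $q_0(x)$ yields (C.3), with
$$
\Lambda(x)=\mathrm E^\circ\Big[\sum_{t\in\mathcal U}V_tU_t\ \Big|\ \Delta+(V,U)=x\Big].
$$
On $\mathcal B$, the sum inside this expectation is $\tilde O(1)$. The statements about the moments of $\Lambda$ follow from iterated expectations and Jensen's inequality. ∎

**Lemma C.2 (Bounds on Coverage).** *Assume the conditions of Lemma C.1.*

1. *If $\mathcal U=\emptyset$, then $\mathcal V_N(\epsilon_N)\to0$ for every $\epsilon_N=o(N^{-r})$.*
2. *If $r=1/2$, $T\to\infty$ and $\limsup|\mathcal U|/T\le\bar w$, then $\limsup\mathcal V_N(z/\sqrt{NT})\le2\Phi(z\sqrt{\bar w})-1$.*

*Proof.* An infimum over $\mathcal P_N$ is at most a prior average. By Lemma C.1(1), it therefore suffices to bound coverage in the experiment $Q_\theta^N\times Q_X$.

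**Step 1 (Part 1).** Here $\Lambda=0$. By (C.3), the squared Hellinger distance between $Q_\theta$ and $Q_0$ is $\tilde O(N^{-4r})+o(N^{-2})$. This is $o(N^{-1})$, because $r>1/4$. Thus $Q_\theta^N$ and $Q_0^N$ merge in total variation.

For fixed $M$, take $\theta_m=3m\epsilon_N$ for $m\le M$. The events $\{|\tilde\beta-\theta_m|\le\epsilon_N\}$ are disjoint, so one of them has probability at most $1/M$ under $\theta=0$. Hence $\limsup\mathcal V_N(\epsilon_N)\le1/M$, and $M$ is arbitrary.

**Step 2 (Part 2).** Pass to a subsequence that attains the limit superior and along which $T^{-1}\mathrm E_{Q_0}\Lambda^2\to w\le\bar w$. Fix $c$, let $\theta=c/\sqrt{NT}$, and put $\rho=(q_\theta/q_0-1)1_{\mathcal B}$. Under $Q_0$, the variable $\rho-\theta\Lambda$ has mean $Q_\theta(\mathcal B)-Q_0(\mathcal B)=o(N^{-2})$. Its second moment is $\tilde O(N^{-2})$, by (C.3) on $\mathcal B$ and Cauchy–Schwarz off $\mathcal B$. Therefore
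$$
\sum_i\rho_i=\theta\sum_i\Lambda_i+o_P(1),\qquad\sum_i\rho_i^2=c^2w+o_P(1),\qquad\max_i|\rho_i|\to0 .
$$
With probability tending to one, all observations lie in $\mathcal B$. The log likelihood ratio is then
$$
\sum_i\log(1+\rho_i)=cS_N-c^2w/2+o_P(1),\qquad S_N=(NT)^{-1/2}\sum_i\Lambda_i .
$$
If $w>0$, Lyapunov's theorem gives $S_N\Rightarrow N(0,w)$, and Lemma A.3 applies to $\tilde c_N=\sqrt{NT}\tilde\beta$. If $w=0$, the likelihood ratios tend to one in probability. The laws then merge in total variation, and the argument of Step 1 gives the limit zero. ∎

### C.2. Which periods can be removed

Define
$$
\mathcal C=\{t\in[T]:T-H_1\le t\le H_2+1\},\qquad\mathcal R=\{s\in[T]:T-H_2\le s\le H_1+1\}.
$$
For $s\ne t$, the direction $\mathbf e_s\mathbf e_t'$ is admissible whenever $t\in\mathcal C$ or $s\in\mathcal R$. If $T\le H_1+1$, it is always admissible. Consider the identities
$$
-I=-\mathbf 1\mathbf 1'+\sum_{s\ne t}\mathbf e_s\mathbf e_t',
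$$
$$
-\mathbf e_t\mathbf e_t'=-\mathbf 1\mathbf e_t'+\sum_{s:\,s\ne t}\mathbf e_s\mathbf e_t',\qquad
-\mathbf e_s\mathbf e_s'=-\mathbf e_s\mathbf 1'+\sum_{t:\,t\ne s}\mathbf e_s\mathbf e_t' .
$$
The first removes all periods at once. The second removes a period in $\mathcal C$, and the third removes a period in $\mathcal R\setminus\mathcal C$. Hence (C.2) holds, with $J\le T^2$, for each of the following choices:

- **(a)** $\mathcal U=[T]$, always;
- **(b)** $\mathcal U=\emptyset$, if $\sigma<r-6\eta$ and $T\le H_1+1$;
- **(c)** $\mathcal U=[T]\setminus\mathcal C$, if $\sigma<g_2-6\eta$;
- **(d)** $\mathcal U=[T]\setminus(\mathcal C\cup\mathcal R)$, if $\sigma<g_1-6\eta$.

*Proof of the lower bound in Theorem 4.1.* By Lemma C.2(2), it suffices to choose $\mathcal U$ so that $|\mathcal U|/T\to\omega$ as $N\to\infty$ and then $\eta\to0$. Since boundary values are excluded, the choices below are available for small $\eta$.

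In regime I, and in regime II with $\tau>g_1$, use (a). In regime II with $\tau<g_1$, use (b). Use (c) in regime III and (d) in regime IV.

To count periods in the last two cases, measure time in units of $\kappa^{-1}\log N$. The sets $\mathcal C$ and $\mathcal R$ converge to $[\tau-g_1,g_2]\cap[0,\tau]$ and $[\tau-g_2,g_1]\cap[0,\tau]$. If $\tau\ge g_1+g_2$, both have length zero. In that case $\bar n=g_1$ and $\omega=1$, as required.

If $\tau<g_1+g_2$, then $\bar n=(\tau-g_2)_+$. In case (c), $\mathcal U$ converges to the disjoint union of $[0,\tau-g_1)$ and $(g_2,\tau]$. Its length is $(\tau-g_1)_++\bar n$. In case (d), $\mathcal U$ converges to the disjoint union of $[0,\tau-g_2)$, $(g_1,\tau-g_1)$ and $(g_2,\tau]$. Its length is $(\tau-2g_1)_++2\bar n$. In both cases the length equals $\tau\omega$. ∎

*Proof of Corollary 4.1.* Regimes I and II are read from the table in Section 3.1. In regimes III and IV, $\omega=1$ if $\tau\ge g_1+g_2$. Otherwise the limit of $\mathcal C$ has positive length, so $\omega<1$. ∎

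*Proof of Theorem 4.2(2) and Corollary 4.2.* Choose $r'\in(r^*,r)$ and carry out the construction at level $r'$. By Lemma C.2(1), it suffices to obtain $\mathcal U=\emptyset$. At this level, all three inequalities in (B.2) are strictly reversed:
$$
\sigma<r',\qquad\sigma\wedge\tau<g_1,\qquad\tau<\min\{2g_1,g_2\}.
$$
If $\tau<g_1$, use (b) with small $\eta$. Otherwise $\sigma<g_1$, and for small $\eta$ and large $N$ we have $T\le\min\{2H_1,H_2\}$. Then $\mathcal R$ contains every $t\le H_1$, and $\mathcal C$ contains every $t\ge T-H_1$. Thus (d) gives $\mathcal U=\emptyset$.

For Corollary 4.2, choose $r'\in(a\vee\sigma,r)$. Since $T=o(\log N)$, choice (b) is available for small $\eta$ and large $N$. ∎

*Proof of Corollary 5.1.* The lower bound uses only choices (a) and (b). For these, $f_t$ and $h_t$ contain only feedback shifts. By Step 3 of Lemma C.1, they have mean zero given the type, so the prior is supported on the restricted class.

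For the upper bound, let $\tau>g_1$ and use $A_{\rm II}$. In the proof of Lemma B.2, only the bounds on $\xi\,\mathbf 1'Ah$ and $\alpha f'A\mathbf 1$ need to change. These terms now have mean zero, because $\mathrm Eh$ and $\mathrm Ef$ are multiples of $\mathbf 1$ and $\mathbf 1'A\mathbf 1=0$. Their average second moments are $\tilde O(N^{-2b})$. Their averages over units are therefore $o_P(N^{-1/2})$. ∎

## References

Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics*, 68.

Argañaraz, F. and Escanciano, J. C. (2025). Debiased machine learning for unobserved heterogeneity: High-dimensional panels and measurement error models. arXiv:2507.13788.

Balakrishnan, S., Kennedy, E., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balkus, S. V., Laith, H., and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

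Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Blundell, R. and Bond, S. (1998). Initial conditions and moment restrictions in dynamic panel data models. *Journal of Econometrics*, 87.

Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. *Journal of Business & Economic Statistics*, 10.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

Chernozhukov, V., Fernández-Val, I., Huang, C., and Wang, W. (2024). Arellano-Bond LASSO estimator for dynamic linear panel models. arXiv:2402.00584.

Griliches, Z. and Hausman, J. (1986). Errors in variables in panel data. *Journal of Econometrics*, 31.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

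Hahn, J. and Kuersteiner, G. (2002). Asymptotically unbiased inference for a dynamic panel model with fixed effects when both n and T are large. *Econometrica*, 70.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kock, A. B. and Tang, H. (2019). Uniform inference in high-dimensional dynamic panel data models with approximately sparse fixed effects. *Econometric Theory*, 35.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Mikusheva, A., Sølvsten, M., and Jing, B. (2025). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49.

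Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Semenova, V., Goldman, M., Chernozhukov, V., and Taddy, M. (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. *Quantitative Economics*, 14. arXiv:1712.09988.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, P., Sun, K., and Xiao, Z. (2026). Double/debiased machine learning for continuous treatment effects in panel data with endogeneity. arXiv:2605.17910.
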